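# Delay of Distributed Source Coding on Camera Lattices with Unknown Side-Information Statistics: Dimension Two Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ cameras with overlapping views, placed on a $d$-dimensional torus. Each has a constant-rate link, without feedback, to a decoder that holds its own view of the scene and must replicate theirs losslessly. For every patch of the scene and every long block of time, the joint statistics are drawn independently from a finite set. The cameras cannot tell how informative the decoder's view is. Let $\gamma$ be the relative slack of the links plus the allowed outage probability. For small $\gamma$, we determine the minimum mean delay over all coding strategies with shared randomness, up to factors that depend only on the source. It is of order $1/(N\gamma^2)+g_d(\gamma)$, where $g_d(\gamma)$ equals $1/\gamma$ for $d=1$, $\ln^{3/2}(1/\gamma)$ for $d=2$, and $\ln(1/\gamma)$ for $d\ge3$. If the cameras know the statistics and $N\ge\gamma^{-2}$, the delay is $O(\ln^2(1/\gamma))$ for $d=1$ and $\Theta(\ln(1/\gamma))$ for $d\ge2$. In a large network, unknown statistics therefore change the order of the delay exactly when $d\le2$.

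**Index Terms:** Slepian–Wolf coding, sensor networks, delay, heavy traffic, random fields.

## I. Introduction

Slepian–Wolf coding [2] lets separate nodes deliver correlated data at their joint entropy. If the correlation changes over time and the encoders cannot track it, operating near that limit costs delay. Chen, Li and Koksal [1] studied this cost for one encoder and one decoder, on a link of utilization $1-\eta$. They obtained delay of order $\eta^{-2}$ for two classes of strategies, Wait-to-Encode and Wait-to-Decode, against $\eta^{-1}$ when the statistics are known. They called the difference a phase transition.

The applications behind that work involve many nodes. We ask what delay a large network must pay, and whether the phase transition survives in it. Both answers depend on the dimension of the network.

**Sample scenario:** Cameras line a road or cover a square. A control center has an overhead view, whose quality changes from place to place and from moment to moment. Where that view is poor, a camera needs more bits than its link carries. Elsewhere there are bits to spare. Because neighboring views overlap, the decoder can use the spare bits of one camera on behalf of the next, without either camera knowing. However, each overlap can pass on only a bounded amount of rate.

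**Background, Related Work, and our Contributions:** Sequential binning for streaming sources is due to Draper, Chang and Sahai [3]. Error exponents and moderate deviations with delay are studied in [3]–[5], for one or two encoders. Work on dense sensor networks, such as [6], concentrates on the sum rate for a field of known law. Dimension-dependent scaling also occurs in dynamic spatial matching [7], where the controller observes the state.

Our analysis draws on the random-field Ising model. Imry and Ma [8] compared the fluctuation in a region with the size of its boundary, and Aizenman and Wehr [9] made the comparison rigorous. In the plane, optimizing the shape of the region gains a factor $\ln^{3/4}$. This factor comes from the matching theorem of Leighton and Shor [10], [11], and Ding and Wirth [12] used it to find the Ising correlation length. We use the upper bound stated in [12], and our planar construction adapts their scheme of adding triangles. What we add is a converse that applies this geometry to arbitrary causal codes, together with a code that meets it.

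Our model has finitely many states that are i.i.d. in space and time, overlapping views, long blocks and shared randomness. What is hidden from the cameras is the quality of the decoder's view. With outage probability $\epsilon$ and small $\gamma=\eta+\epsilon$, we prove the following.

**(1)** A strategy that combines batching with sequential binning has mean delay $O\big(1/(N\gamma^2)+g_d(\gamma)\big)$ (Theorem 2).

**(2)** Every strategy has at least this order of delay (Theorem 3). No linearity, stationarity or bounded memory is assumed, and the decoder may release blocks out of order.

**(3)** We bound the delay when the statistics are known (Theorem 4). For $N\ge\gamma^{-2}$, the optimal orders are as follows.

| Network | Unknown statistics: $g_d(\gamma)$ | Known statistics |
|---|---|---|
| $d=1$ | $1/\gamma$ | between $\ln(1/\gamma)$ and $\ln^2(1/\gamma)$ |
| $d=2$ | $\ln^{3/2}(1/\gamma)$ | $\ln(1/\gamma)$ |
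| $d\ge3$ | $\ln(1/\gamma)$ | $\ln(1/\gamma)$ |

## II. System Model

**Source model.** Cameras occupy the torus $V=(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. For $A\subseteq V$, let $\partial A$ be the set of nearest-neighbor edges with exactly one end in $A$.

The scene consists of one patch for each $p\in V$. Patch $p$ is seen by the cameras in $p+\Lambda$, where $\Lambda\subset\mathbb Z^d$ is a fixed finite set containing $0$ and the unit vectors $e_1,\dots,e_d$. We assume that $L\ge3$ and that $L$ exceeds the diameter of $\Lambda$.

A *state* is a distribution of finite-alphabet variables $(U,Y)$, with $U=(U^\lambda)_{\lambda\in\Lambda}$. Time is divided into blocks of $n$ slots. The states $S_{p,t}$ of patch $p$ in block $t$ are i.i.d., with a positive mass function $\phi$ on a finite set $\mathcal F$. Given the states, $(\mathbf U_{p,t},\mathbf Y_{p,t})$ consists of $n$ i.i.d. draws from $S_{p,t}$, independently over $(p,t)$. Camera $v$ observes
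$$\mathbf X_{v,t}=(\mathbf U^\lambda_{v-\lambda,t})_{\lambda\in\Lambda},$$
and the decoder observes every $\mathbf Y_{p,t}$. Taking $\Lambda=\{0\}$ instead would give $N$ unrelated copies of the source in [1].

Put $h(f)=H_f(U|Y)$ and $\bar h=\mathbb E\,h(S_{p,t})$. As in [1], two states belong to the same *group* if they have the same law of $U$ and the same law of $Y$. We use two assumptions.

**(A1) Overlap.** Some state $f$ has $I_f(U^\Gamma;U^{\Lambda\setminus\Gamma}|Y)>0$ for every nonempty $\Gamma\subsetneq\Lambda$.

**(A2) Hidden variation.** Some group contains states $a,b$ with $h(a)<h(b)$.

For example, both hold if every $U^\lambda$ is the same fair bit and $Y$ is that bit flipped with probability $0.1$ or $0.2$, according to the state.

**System.** All nodes share randomness $\Omega$, independent of the source. At the end of block $t$, camera $v$ sends a message $M_{v,t}$ taking at most $2^{nc}$ values.

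- In a *blind* strategy, $M_{v,t}$ is a function of $\Omega$, the camera's observations so far, and the groups of all patches so far.
- In an *informed* strategy, it may also depend on the states of all patches so far.

Any transmission queue is part of the encoder. The decoder causally sees $\Omega$, the messages, its own observations, and whatever the cameras are told about the states.

**Delay model.** The decoder releases one estimate $\hat{\mathbf X}_{v,t}$ of each block, at a time $t'\ge t$ of its choosing. The delay is $W_{v,t}=t'-t+1$ blocks.

## III. Problem Statement

Let $c=\bar h/(1-\eta)$ and $\gamma=\eta+\epsilon$, where $\eta,\epsilon>0$. The network version of the problem in [1] is
$$\inf\ \limsup_{\mathcal T\to\infty}\frac1{N\mathcal T}\sum_{v\in V}\sum_{t\le\mathcal T}\mathbb E W_{v,t}
\qquad\text{s.t.}\quad \mathbb P\{\hat{\mathbf X}_{v,t}\ne\mathbf X_{v,t}\}\le\epsilon\ \ \text{for all }v,t. \tag{1}$$
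Blocks are long: the infimum is over all $n\ge1/\epsilon$ and all strategies. We write $D_{\rm u}$ for its value over blind strategies and $D_{\rm k}\le D_{\rm u}$ for its value over informed ones. Our upper bounds hold for every sufficiently large $n$, and our lower bounds hold for every $n\ge1/\epsilon$.

Throughout, $C$ and $\kappa$ are positive constants that depend only on $(d,\Lambda,\mathcal F,\phi)$ and may change from line to line. We assume $\gamma\le\gamma_0$, for a sufficiently small constant $\gamma_0$ of the same kind.

**Illustrative scenarios:** Two heuristic calculations suggest what to expect.

(1) *One camera alone.* Over $T$ blocks its entropy fluctuates by about $\sqrt T$, while its slack is about $\gamma T$. The two balance at $T\approx\gamma^{-2}$.

(2) *A cube of side $\ell$.* The fluctuation is $\sqrt{T\ell^d}$. It is offset by the slack $\gamma T\ell^d$ and by the information shared across the boundary, which is of order $T\ell^{d-1}$. For $d=1$, the worst $\ell$ requires $T\approx1/\gamma$. For $d\ge3$, the boundary dominates. For $d=2$, the fluctuation and the boundary grow at the same rate, so the shape of the region matters.

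The second calculation is not a converse. It ignores that a code can move load between time windows, and Theorem 4 shows that informed cameras beat it in this way. We must prove that blind cameras cannot.

## IV. Proposed Approach

Our strategy forms batches, as Wait-to-Encode does, and bins sequentially, as Wait-to-Decode and [3] do. The encoder does not know which batches have been decoded. It keeps them all, and the decoder lets different cameras lag by different amounts.

Set
$$\epsilon'=\frac{\epsilon}{3|\Lambda|},\qquad \bar h'=(1-\epsilon')\bar h,\qquad \mu=\frac{c-\bar h'}2,\qquad c'=\bar h'+\mu<c.$$
Then $\kappa\gamma\le\mu\le C\gamma$.

The parameters of the strategy are a batch length $T$ and offsets $q_i(v)\in[-c'/2,c'/2]$. The offset $q_i$ is a fixed function of the states in batch $i$ and finitely many preceding batches. **The blind strategy uses $q\equiv0$.**

---

**Algorithm 1 (Batch-and-Carry).**

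**Observation:** Cut time into batches of $T$ blocks and frames of $K=\lceil N/\epsilon\rceil$ batches. Shift this partition by a uniformly random number of blocks, and simulate from $\Omega$ any history needed before time $1$.

Using $\Omega$, drop each pair $(p,t)$ independently with probability $\epsilon'$, and replace its data by constants. Dropping is treated as one more state.

**Encoding:** Each camera sends the first $\lceil\sqrt n\rceil$ symbols of each block uncoded, as pilots. After batch $k$ of a frame, camera $v$ applies a fresh uniformly random function to all of its data in batches $1,\dots,k$. The output is a bin index of $\lfloor nTR_k(v)\rfloor$ bits, where
$$R_k(v)=c'+q_k(v)-q_{k-1}(v).$$
The indices are transmitted in order.

**Decoding:** The decoder estimates the states from the pilots and its own observations. Step $k$ takes place once all indices of batch $k$ have arrived. For lags $\tau\in\{0,\dots,k\}^V$, let $\mathcal P(\tau)=\{(v,i):1\le i\le k-\tau_v\}$ be the corresponding set of camera–batch pairs, and define
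$$\mathcal H_k(\tau)=\frac1{nT}H\big(\mathbf X_{\mathcal P(0)}\,\big|\,\mathbf X_{\mathcal P(\tau)},\mathbf Y\big)-\sum_v\ \sum_{k-\tau_v<i\le k}R_i(v). \tag{2}$$
The entropy is computed for the given states.

Among the maximizers of $\mathcal H_k$, choose one with the largest coordinate sum and call it $\tau^k$. Decode $\mathbf X_{\mathcal P(\tau^k)}$ and release its unreleased blocks. After step $K$, release a guess for everything that remains in the frame.

---

**Theorem 1.** *With all other parameters fixed, the probability that every step of a frame identifies $\tau^k$ and recovers $\mathbf X_{\mathcal P(\tau^k)}$ correctly tends to one as $n\to\infty$.*

The proof is a binning argument and is given in the Appendix.

Any $r$ consecutive rates of a camera sum to at most $c'(r+1)$. For large $n$, step $k$ therefore takes place by the end of batch $k+2$.

## V. Performance Bounds

### A. Delay Upper Bounds

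**Theorem 2.** *Under (A1), $D_{\rm u}\le C\big(1/(N\gamma^2)+g_d(\gamma)\big)$.*

We first express the entropies in (2) through a random field and a boundary term. Let $h^\lambda(f)$ be the average, over all orderings of $\Lambda$, of the entropy of $U^\lambda$ given $Y$ and the earlier components. This is the Shapley allocation [13], and $\sum_\lambda h^\lambda=h$. Let
$$j(f)=\frac1{d\,|\Lambda|!}\ \min_{\emptyset\ne\Gamma\subsetneq\Lambda}I_f(U^\Gamma;U^{\Lambda\setminus\Gamma}|Y).$$
Every ordering assigns to $\Gamma$ at least $H_f(U^\Gamma|U^{\Lambda\setminus\Gamma},Y)$. An ordering that begins with $\Gamma$ assigns it $H_f(U^\Gamma|Y)$. Hence
$$H_f(U^\Gamma|U^{\Lambda\setminus\Gamma},Y)\le\sum_{\lambda\in\Gamma}h^\lambda(f)-d\,j(f),\qquad \emptyset\ne\Gamma\subsetneq\Lambda. \tag{3}$$

For batch $i$, a camera $v$ and an edge $e=\{p,p+e_r\}$, define
$$\xi_i(v)=\frac1T\sum_{t\in\text{batch }i}\ \sum_\lambda h^\lambda(S_{v-\lambda,t})-\bar h',\qquad J_i(e)=\frac1T\sum_{t\in\text{batch }i}j(S_{p,t}).$$
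A function evaluated on a set means its sum over that set. If $\{p,p+e_r\}\in\partial A$, then patch $p$ is seen from both $A$ and $A^c$. Summing (3) over patches gives, for the data of batch $i$,
$$\frac1{nT}H(\mathbf X_{A,i}|\mathbf X_{A^c,i},\mathbf Y)\le\bar h'|A|+\xi_i(A)-J_i(\partial A). \tag{4}$$

The field $\xi$ is centered and bounded, and (A1) gives $\bar J:=\mathbb EJ_i(e)\ge\kappa$. Each state affects at most $|\Lambda|$ cameras. For deterministic coefficients $\alpha$, Hoeffding's inequality thus yields
$$\mathbb P\Big\{\Big|\sum_{i,v}\alpha_i(v)\xi_i(v)\Big|>x\Big\}\le2e^{-\kappa Tx^2/\|\alpha\|_2^2},\qquad \mathbb P\{J_i(e)<\bar J/2\}\le e^{-\kappa T}. \tag{5}$$

Call a sequence of identically distributed nonnegative variables *light* if, for some $m\ge1$, the terms in each residue class modulo $m$ are independent and have second moment at most $\mu^2/(64m)$.

**Lemma 1.** *Suppose that $(\rho_i(v))_i$ and $(\rho_i'(v))_i$ are light for each $v$, and that*
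$$\xi_i(A)-(q_i-q_{i-1})(A)-J_i(\partial A)\le\rho_i(A)+\rho_i'(A)\qquad\text{for all }A\subseteq V. \tag{6}$$
*Then, for large $n$, Algorithm 1 meets the outage constraint and has mean delay at most $4T$.*

*Proof.* Apply (4) and (6) to the sets $A_i=\{v:i>k-\tau^k_v\}$. This gives
$$0=\mathcal H_k(0)\le\mathcal H_k(\tau^k)\le\sum_v\ \sum_{k-\tau^k_v<i\le k}\big(\rho_i(v)+\rho'_i(v)-\mu\big).$$
Consequently,
$$\frac\mu2\sum_v\tau^k_v\le\sum_v\Big[\max_{0\le r\le k}\sum_{k-r<i\le k}\Big(\rho_i(v)-\frac\mu4\Big)+\max_{0\le r\le k}\sum_{k-r<i\le k}\Big(\rho'_i(v)-\frac\mu4\Big)\Big].$$

Kingman's bound [14] states that a random walk with step mean $-\delta<0$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\delta)$. Split each sum above into its $m$ residue classes. Each class has $\delta\ge\mu/8$ and $\sigma^2\le\mu^2/(64m)$. Each of the two maxima therefore has mean at most $\mu/16$, and
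$$\sum_v\mathbb E\tau_v^k\le N/4.$$

A block of batch $i$ released at step $k$ has delay at most $(k-i+3)T$. After step $k$, at most $\tau_v^k$ of the first $k$ batches of camera $v$ are unreleased. The mean delay is thus at most $(3+\frac14)T+o(1)$. The last term accounts for failures in Theorem 1, since no delay exceeds $(K+2)T$.

A given block is affected by dropping with probability at most $\epsilon/3$. Its position in the frame is uniform, so it is guessed at step $K$ with probability at most $\mathbb E\tau_v^K/K+o(1)\le\epsilon/4+o(1)$. All other errors have probability $o(1)$. ∎

In most cases we verify (6) box by box. Let $\ell=\min(L,\lceil\mu^{-2}\rceil)$, and partition $V$ into boxes with all sides in $[\ell,2\ell]$. Regard a box $B$ as a grid without wrap-around edges. Let $\partial_BA$ be the edge boundary within that grid, and let $\bar\xi_i$ be the average of $\xi_i$ over $B$. Call $B$ *good* in batch $i$ if
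$$\xi_i(A)-(q_i-q_{i-1})(A)-J_i(\partial_BA)\le\bar\xi_i|A|\qquad\text{for all }A\subseteq B,$$
and *bad* otherwise.

**Lemma 2.** *Suppose that $q_i$ depends on at most $C\mu^{-2}$ consecutive batches ending with batch $i$, and that each box is bad with probability at most $\mu^5$. If $T\ge C(1+1/(N\mu^2))$ with $C$ large enough, the hypothesis of Lemma 1 holds.*

*Proof.* On a box $B$, take $\rho_i=\max(\bar\xi_i,0)$ and $\rho'_i=C\,\mathbf 1\{B\text{ is bad in batch }i\}$. Then (6) holds, because $\xi$ and $q$ are bounded and $J\ge0$.

By (5), $\mathbb E\rho_i^2\le C/(T|B|)$, and $|B|\ge\min(N,\mu^{-2})$. So $\rho$ is light with $m=1$. The sequence $\rho'$ has second moment at most $C\mu^5$, so it is light with some $m\le C\mu^{-2}$ when $\gamma_0$ is small. ∎

The next lemma routes the fluctuations along an electrical flow. Let $\mathcal L$ be the Laplacian of a box with sides $\ell_1,\dots,\ell_d$. Its orthonormal eigenvectors $\psi_z$ are proportional to $\prod_r\cos(\pi z_r(v_r-\frac12)/\ell_r)$, for $0\le z_r<\ell_r$. Its eigenvalues are $\omega_z=\sum_r4\sin^2(\pi z_r/(2\ell_r))$. Writing $\nabla_e$ for the difference across an edge, these formulas give
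$$\omega_z\ge\kappa|z|^2/\ell^2,\qquad \psi_z(v)^2\le2^d/|B|,\qquad(\nabla_e\psi_z)^2\le2^d\omega_z/|B|. \tag{7}$$

**Lemma 3.** *Given integers $m_z\ge1$, put*
$$\Upsilon=1+\frac1{|B|}\sum_{z\ne0}\Big(m_z-1+\frac1{m_z\omega_z}\Big).$$
*There are offsets on $B$, depending on the last $\max_zm_z$ batches, for which $B$ is bad with probability at most $C|B|e^{-\kappa T/\Upsilon}$. If every $m_z=1$, these offsets are zero.*

*Proof.* Define
$$\tilde q_i=\sum_{z\ne0}\psi_z\sum_{r=0}^{m_z-1}\Big(1-\frac{r+1}{m_z}\Big)\langle\xi_{i-r},\psi_z\rangle,\qquad
\varphi_i=\sum_{z\ne0}\frac{\psi_z}{m_z\omega_z}\sum_{r=0}^{m_z-1}\langle\xi_{i-r},\psi_z\rangle.$$
Let $q_i$ be $\tilde q_i$ clipped to $[-c'/2,c'/2]$. Comparing coefficients shows that
$$\xi_i-(\tilde q_i-\tilde q_{i-1})=\bar\xi_i+\mathcal L\varphi_i.$$
Also, $(\mathcal L\varphi_i)(A)\le\sum_{e\in\partial_BA}|\nabla_e\varphi_i|$. So $B$ is good if no clipping occurs in batches $i-1$ and $i$, and $|\nabla_e\varphi_i|\le\bar J/2\le J_i(e)$ on every edge.

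By orthonormality and (7), each $\tilde q_i(v)$ and each $\nabla_e\varphi_i$ is a linear form in $\xi$ whose coefficients have squared norm at most $C\Upsilon$. Apply (5) and a union bound. ∎

*Proof of Theorem 2.* We take $q\equiv0$ and find a batch length to which Lemma 1 applies.

**Case $d\ge3$.** Take every $m_z=1$. By (7), $|B|^{-1}\sum_{z\ne0}\omega_z^{-1}\le C$, so $\Upsilon\le C$. By Lemmas 2 and 3, any $T\ge C(\ln(1/\mu)+1/(N\mu^2))$ suffices.

**Case $d=2$.** We omit the batch index. View $B$ as a subset of $\mathbb Z^2$, let $\partial_\infty$ denote the edge boundary there, and put
$$G(\zeta)=\max_{\emptyset\ne A\subseteq B}\frac{|\zeta(A)|}{|\partial_\infty A|}.$$
We use the following known result [12, Proposition 2.2 and Eq. (11)]: *if $\zeta$ has i.i.d. standard Gaussian entries, then $\mathbb EG(\zeta)\le C\ln^{3/4}\ell$.* It is stated there for connected sets. Splitting a set into components shows that the maximum is the same.

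The field $\xi$ is a sum of $|\Lambda|$ fields. Each is an average of $T$ arrays whose entries are all independent, centered and bounded. For each such field, symmetrization, contraction and comparison with Gaussians [15] give $\mathbb EG\le CT^{-1/2}\ln^{3/4}\ell$. As a function of the entries, $G$ is convex and $T^{-1/2}$-Lipschitz, because $\sqrt{|A|}\le|\partial_\infty A|$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [16, Theorem 6.10]. Therefore
$$\mathbb P\{G(\xi)>\bar J/68\}\le Ce^{-\kappa T}\qquad\text{if }T\ge C\ln^{3/2}\ell. \tag{8}$$

We next show that $|\partial_\infty A|\le17|\partial_BA|$ when $|A|\le|B|/2$.

- Suppose $A$ contains no full row or column. Each row or column that meets $A$ then contains an edge of $\partial_BA$, and it contributes at most two edges leaving $B$.
- Suppose $A$ contains a full row (the case of a column is symmetric). Every column meets $A$, and at most half of the columns lie inside $A$. So $|\partial_BA|\ge\ell/2$, while at most $8\ell$ edges leave $B$.

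Counting the rows and columns that meet $A$ also gives $|\partial_\infty B|\,|A|/|B|\le|\partial_\infty A|$. It follows that
$$\big|\xi(A)-\bar\xi|A|\big|\le2G(\xi)|\partial_\infty A|\le34\,G(\xi)|\partial_BA|.$$
The two outer expressions do not change when $A$ is replaced by $B\setminus A$, so the inequality between them holds for every $A\subseteq B$. By (5) and (8), the box is bad with probability at most $C|B|e^{-\kappa T}$. By Lemma 2, any $T\ge C(\ln^{3/2}(1/\mu)+1/(N\mu^2))$ suffices.

**Case $d=1$.** Take $\rho'=0$ and
$$\rho(v)=\max_{I\ni v}\frac{(\xi(I)-J(\partial I))^+}{|I|},$$
where $I$ ranges over arcs, including the whole ring. Decomposing $A$ into maximal arcs proves (6). The whole ring contributes at most $C/(NT)$ to $\mathbb E\rho(v)^2$.

Suppose a proper arc $I\ni v$ has $\xi(I)-J(\partial I)>x|I|$, with $x>0$. Then one of two events occurs.

(i) $\xi(I)>\bar J+x|I|/2$. Write $\xi(I)$ as a sum of $2|\Lambda|$ random walks, one for each $\lambda$ and each direction from $v$. One of them exceeds $(\bar J+xr)/(2|\Lambda|)$ at some step $r$. Their steps are centered and sub-Gaussian with variance proxy $C/T$. By the exponential maximal inequality, the probability that this happens for some $I$ is at most $Ce^{-\kappa Tx}$.

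(ii) An edge $e\in\partial I$ has $J(e)<\bar J/2-x|I|/4$. Since $J(e)\ge0$, this forces $|I|<2\bar J/x$. By (5), the probability that this happens for some $I$ is at most $(C/x)e^{-\kappa T}$.

Since $\rho$ is bounded,
$$\mathbb E\rho(v)^2\le\frac C{NT}+\int_0^C2x\Big(Ce^{-\kappa Tx}+\frac Cxe^{-\kappa T}\Big)dx\le\frac C{NT}+\frac C{T^2}.$$
So $\rho$ is light when $T\ge C(1/\mu+1/(N\mu^2))$. ∎

### B. Delay Lower Bounds

**Theorem 3.** *Under (A2), $D_{\rm u}\ge\kappa\big(1/(N\gamma^2)+g_d(\gamma)\big)$. This remains true if the decoder is told the states as they occur.*

The idea is as follows. If a block would have been decoded anyway, improving the decoder's view of it makes some transmitted bits redundant, because blind cameras cannot react. We make many such improvements inside a random region with a short boundary, in a way that leaves the overall law of the states unchanged. The resulting redundancy must fit within the slack of the links.

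Fix a feasible strategy whose objective in (1) is $D<\infty$. Let $T=\lceil C_0D\rceil$, where $C_0$ is a large constant. Constants introduced before we substitute for $T$ do not depend on $C_0$.

Consider a horizon $\mathcal T$ made of many *windows*, each of $2T$ blocks. Take it so long that the mean delay of its blocks is at most $2D$, and the expected fraction of them still unreleased at time $\mathcal T$ is at most $\epsilon$. The second requirement follows from the first for large $\mathcal T$, by Markov's inequality. From now on, all data are restricted to this horizon.

Write $M_A^k$ for the messages of the cameras in $A$ during window $k$. Write $M^{<k}$ and $M^{\le k}$ for the messages of all cameras before, and up to the end of, that window.

For an array $s$ of states, let $\mathsf H_s$ and $\mathsf I_s$ denote entropy and mutual information, divided by $n$ and **always conditioned on $\Omega$, on all of $\mathbf Y$, and on $S=s$**. Let $\mathsf H=\mathbb E\,\mathsf H_S$.

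Let $Z_{v,t}$ be a blank symbol if block $(v,t)$ is released correctly by time $\mathcal T$, and let it equal $\mathbf X_{v,t}$ otherwise. Define two measures of wasted capacity:
$$w_k(A,s)=2Tc|A|-\mathsf H_s(M^k_A|M^{<k}),\qquad \tilde w_k(A,s)=2Tc|A|-\mathsf H_s(M^k_A|M^{<k},Z).$$
We have $0\le w_k\le\tilde w_k$, and $w_k$ is nondecreasing in $A$. In expectations below, $k$ is a uniformly random window and $x$ is a uniformly random element of $V$, independent of each other and of the system.

**Lemma 4.** *For every blind or informed strategy and every fixed $B\subseteq V$, we have $\mathbb E\,\tilde w_k(B+x,S)\le C\gamma T|B|$.*

*Proof.* On average, $Z_{v,t}$ is non-blank with probability at most $2\epsilon$. Since $1/n\le\epsilon$, we get $\mathsf H(Z)\le C\epsilon N\mathcal T$. The messages, $Z$ and the conditioning determine all camera data. Hence the entropy of all messages satisfies
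$$\mathsf H(M|Z)\ge\mathsf H(\mathbf U)-\mathsf H(Z)\ge N\mathcal T(\bar h-C\epsilon).$$
By the chain rule, $\mathbb E\,\tilde w_k(V,S)\le C\gamma TN$.

The translates of $B$ cover each camera $|B|$ times. Shearer's inequality [17] therefore gives
$$\sum_{x\in V}\mathsf H_s(M^k_{B+x}|M^{<k},Z)\ge|B|\,\mathsf H_s(M^k_V|M^{<k},Z),$$
and the lemma follows. ∎

Call a patch *cut* by $A$ if it is seen from both $A$ and $A^c$. Each cut patch lies within bounded distance of an edge of $\partial A$, so there are at most $C|\partial A|$ of them. Let $\mathbf U_{\partial A}$ be their data over the whole horizon. The next lemma is the only place where blindness is used.

**Lemma 5.** *Let the strategy be blind. Let $s$ and $s'$ have the same groups and differ only in window $k$. Let $\mathcal M$ be the set of pairs $u=(p,t)$ at which they differ and for which patch $p$ is seen from $A$. Then*
$$\sum_{u\in\mathcal M}\big(h(s'_u)-h(s_u)\big)\le w_k(A,s)+\sum_{u\in\mathcal M}\mathsf H_{s'}(\mathbf U_u|M^{\le k})+\mathsf I_{s'}(\mathbf U_{\partial A};M^k_V|M^{<k}). \tag{9}$$

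*Proof.* Let $\mathcal D$ be the set of all pairs at which $s$ and $s'$ differ. The messages $(M^k_A,M^{<k})$ are functions of $\Omega$, $\mathbf U_{\mathcal M}$ and the data outside $\mathcal D$. By blindness, these functions are the same under $s$ and $s'$.

Given $\mathbf U_{\mathcal M}$, the variable $\mathbf Y_{\mathcal D}$ is independent of $\Omega$ and of all data outside $\mathcal D$. It can therefore be removed from the conditioning in
$$\Psi=\mathsf H_s(M^k_A|M^{<k},\mathbf U_{\mathcal M}).$$
The remaining variables have the same joint law under $s$ and $s'$. So $\Psi$ has the same value for both arrays.

Given the standing conditioning, $\mathbf U_{\mathcal M}$ is independent of $M^{<k}$. For $\sigma\in\{s,s'\}$, the chain rule thus gives
$$\mathsf H_\sigma(M^k_A|M^{<k})=\Psi+\sum_{u\in\mathcal M}h(\sigma_u)-\mathsf H_\sigma(\mathbf U_{\mathcal M}|M^k_A,M^{<k}).$$
For $\sigma=s$, discard the last entropy. For $\sigma=s'$, bound the left side by $2Tc|A|$. Subtracting,
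$$\sum_{u\in\mathcal M}\big(h(s'_u)-h(s_u)\big)\le w_k(A,s)+\mathsf H_{s'}(\mathbf U_{\mathcal M}|M^k_A,M^{<k}).$$
The last term equals
$$\mathsf H_{s'}(\mathbf U_{\mathcal M}|M^{\le k})+\mathsf I_{s'}(\mathbf U_{\mathcal M};M^k_{A^c}|M^k_A,M^{<k}).$$
Subadditivity bounds the entropy here by the sum in (9).

Given $\mathbf U_{\partial A}$, the data seen from $A$ are independent of the data seen from $A^c$. This independence persists when we also condition on messages from either side. Hence the mutual information is at most
$$\mathsf I_{s'}(\mathbf U_{\partial A};M^k_{A^c}|M^k_A,M^{<k})\le\mathsf I_{s'}(\mathbf U_{\partial A};M^k_V|M^{<k}).\qquad∎$$

We now show how to improve states without changing their law. Let $a,b$ be as in (A2).

**Lemma 6.** *Let $\sigma'$ consist of $m\ge C$ i.i.d. states, and let $\beta$ be an independent fair bit. There is a randomized map from $(\sigma',\beta)$ to a vector $\sigma$ with these properties.*

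1. *The vector $\sigma$ has the same law as $\sigma'$, and the same group in each position.*
2. *Conditionally on $\beta=1$, the only changes are from $b$ to $a$, and their expected number is at least $\kappa\sqrt m$.*
3. *Conditionally on $\beta=1$ and on $\sigma'$, each entry changes with probability at most $C/\sqrt m$.*

*Proof.* Condition on the set of positions that hold $a$ or $b$, and on the states elsewhere. Let $m'$ be the size of this set and $\nu_0$ the conditional law on it. The number $m_b$ of entries equal to $b$ is binomial with parameters $m'$ and $\theta=\phi(b)/(\phi(a)+\phi(b))$. Put $r=\lceil\sqrt m\rceil$.

If $\beta=1$ and
$$m_b\ge\theta m'+r,\qquad m_b\ge\phi(b)m/2, \tag{10}$$
change $r$ uniformly chosen entries from $b$ to $a$. If $\beta=1$ and (10) fails, change nothing.

Let $\nu$ be the resulting law. It is exchangeable on the $m'$ positions. The binomial mass function is nonincreasing on the integers that are at least $\theta m'$, so the change at most doubles the probability of any count. Thus $\nu\le2\nu_0$. If $\beta=0$, draw these positions from the probability measure $2\nu_0-\nu$. This proves the first property.

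The variable $m_b-\theta m'$ is a sum of $m$ centered, nondegenerate i.i.d. terms. By the central limit theorem and the law of large numbers, (10) has probability at least $\kappa$ for large $m$. This proves the second property. The third holds because $r/m_b\le C/\sqrt m$ under (10). ∎

A *selection rule* in a fixed set $B\subseteq V$ consists of:

- finitely many independent fair bits $\beta_1,\beta_2,\dots$;
- disjoint nonempty sets $Q_i\subseteq B$, where $Q_i$ is determined by $\beta_1,\dots,\beta_{i-1}$;
- a region $A\subseteq B$, determined by all the bits, that contains $Q_i$ if $\beta_i=1$ and is disjoint from $Q_i$ if $\beta_i=0$.

Its *value* is $\Sigma=\mathbb E\sum_i\sqrt{|Q_i|}$.

**Lemma 7.** *Under (A2), every blind strategy and every selection rule satisfy*
$$D\ge\kappa\left(\frac{\Sigma}{\gamma|B|+\mathbb E|\partial A|}\right)^2. \tag{11}$$

*Proof.* Draw an i.i.d. state array $S'$, independent of $k$, $x$ and the bits. For each $i$, apply Lemma 6 with the bit $\beta_i$ to the states of the patches in $Q_i+x$ during the first half of window $k$. There are $T|Q_i|\ge C_0$ such states. Leave all other states unchanged, and call the result $S$.

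Given $(k,x)$, the array $S$ is i.i.d. To see this, reveal the sets in order. Each is determined by earlier bits and is disjoint from earlier sets. Conditionally on the earlier bits and values, $S$ is i.i.d. on the new set, and at the end it is i.i.d. on the unused positions. So the joint probability of an array $s$ and a bit string is $\prod_u\phi(s_u)$ times a product of conditional probabilities of successive bits. That product sums to one over the bit strings.

Apply (9) with $s=S$, $s'=S'$ and the region $A+x$. Let $\mathcal M_1$ be the set of changes made under bits equal to $1$. Since $0\in\Lambda$, we have $\mathcal M_1\subseteq\mathcal M$, and every other element of $\mathcal M$ belongs to a cut patch. Those other elements contribute at most $CT|\partial A|$ in absolute value to each sum in (9). We estimate the four remaining terms.

*The gain.* By Lemma 6, the expected contribution of $\mathcal M_1$ to the left side is at least $\kappa\sqrt T\,\Sigma$.

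*The waste.* Although $A$ is correlated with $S$, we have $w_k(A+x,S)\le w_k(B+x,S)$. By Lemma 4, its mean is at most $C\gamma T|B|$.

*The boundary information.* Fix $S'$, $A$ and $x$, which are independent of $k$. By the chain rule, the last term of (9) sums over all windows to at most $\mathsf H_{S'}(\mathbf U_{\partial(A+x)})\le C\mathcal T|\partial A|$. Its mean is therefore at most $CT\,\mathbb E|\partial A|$.

*The undecoded data.* Let $\bar e$ be the average of $\mathsf H(\mathbf U_{p,t}|M^{\le k})$ over all patches $p$, windows $k$, and times $t$ in the first half of window $k$. A block in the first half whose delay is at most $T$ is released within the window. Apply Fano's inequality to the $|\Lambda|$ cameras that see the patch, and then Markov's inequality to their delays. This gives
$$\bar e\le C(1/n+\epsilon+D/T)\le C(\gamma_0+1/C_0).$$
Given $(S',k,x)$ and the bits, a position in the $i$th set lies in $\mathcal M_1$ with probability at most $C/\sqrt{T|Q_i|}$. Moreover, $(S',k,x)$ is independent of the bits. Hence
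$$\mathbb E\sum_{u\in\mathcal M_1}\mathsf H_{S'}(\mathbf U_u|M^{\le k})\le\mathbb E\sum_i\frac{C\,T|Q_i|\,\bar e}{\sqrt{T|Q_i|}}=C\sqrt T\,\Sigma\,\bar e.$$
For large $C_0$ and small $\gamma_0$, this is at most half of our lower bound on the gain.

Combining the estimates gives $\sqrt T\,\Sigma\le CT(\gamma|B|+\mathbb E|\partial A|)$. Since $D\ge1$, we have $T\le(C_0+1)D$, and (11) follows. ∎

In high dimensions the obstruction is different. A long run of easy blocks leaves a small group of cameras with too little to send, whether or not they know the states.

**Lemma 8.** *Under (A2), if $N\ge1/\gamma$, every blind or informed strategy has $D\ge\kappa\ln(1/\gamma)$.*

*Proof.* Let $f_0$ minimize $h$, and put $\delta=\bar h-h(f_0)>0$. Choose a cube $B$ of constant size such that the set $B^+=B-\Lambda$ of patches it sees satisfies
$$|B^+|\,h(f_0)\le|B|(\bar h-\delta/2).$$
The cube fits in $V$ when $\gamma_0$ is small.

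Let $\mathcal E$ be the event that every patch of $B^++x$ is in state $f_0$ throughout window $k$. Then $\mathbb P(\mathcal E)\ge e^{-CT}$. Let $\Xi$ count the blocks of cameras in $B+x$ that belong to earlier windows and are unreleased when window $k$ begins. By causality, $\Xi$ is independent of $\mathcal E$.

The blocks released before window $k$ are determined by $M^{<k}$, $Z$ and the standing conditioning. The messages $M^k_{B+x}$ are functions of those blocks, the unreleased ones, and the new ones. On $\mathcal E$, therefore,
$$\tilde w_k(B+x,S)\ge\delta T|B|-C\,\mathbb E[\Xi\mid S,k,x].$$

Put $r=\sqrt{DT}\le T$. At the start of a window, each camera has at most $r$ unreleased blocks whose delay is at most $r$. A block of delay $W>r$ is unreleased at no more than $W/(2T)+1\le2W/r$ window starts. Thus
$$\mathbb E\,\Xi\le|B|(r+8DT/r)=9|B|\sqrt{DT}.$$
For large $C_0$, Lemma 4 now gives $e^{-CT}\delta T|B|/2\le C\gamma T|B|$. Hence $T\ge\kappa\ln(1/\gamma)$. ∎

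*Proof of Theorem 3.* First use one bit, with $Q_1=B=V$, and with $A=V$ or $A=\emptyset$ according to the bit. The boundary is empty, so (11) gives $D\ge\kappa/(N\gamma^2)$.

If $N<1/\gamma$, this bound already dominates $\kappa g_d(\gamma)$. It remains to prove $D\ge\kappa g_d(\gamma)$ when $N\ge1/\gamma$.

**Case $d=1$.** Use one bit, with $Q_1=B$ an arc of length $\lfloor1/\gamma\rfloor$, and with $A=B$ or $A=\emptyset$. The denominator in (11) is at most $3$, so $D\ge\kappa/\gamma$.

**Case $d\ge3$.** Apply Lemma 8.

**Case $d=2$.** Let $m$ be the largest integer with $\ell=64^m\le\gamma^{-1/2}$, and let $B=\{1,\dots,\ell\}^2$. We build the region under a random polygonal curve. As in [12], each decision uses only part of a triangle, which keeps the decision sets disjoint.

For each level $r=0,\dots,m-1$, divide $[0,\ell]$ into intervals of length $\ell_r=8^{-r}\ell$. Put $\alpha_r=\ell_r/(2\sqrt m)$, so that $\alpha_r\ge4$. Give each such interval $I$ a bit $\beta_I$ and a symmetric tent function $\Delta_I$ with support $I$ and height $\alpha_r$. Order the bits by level. Let $\chi_r$ be the sum of $\beta_I\Delta_I$ over the levels below $r$, and put $\chi=\chi_m$. Define
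$$A=\{(v_1,v_2)\in B:v_2\le\chi(v_1)\}.$$
For $I$ of level $r$, let $Q_I$ consist of the lattice points with $v_1$ in the middle half of $I$ and
$$\chi_r(v_1)+\alpha_r/4<v_2\le\chi_r(v_1)+\alpha_r/2.$$
The set $Q_I$ is determined by earlier bits. It lies in $B$, since $\sum_r\alpha_r<\ell$.

We check the other conditions of a selection rule. Sets belonging to intervals that are not nested use different columns. Within the columns of $Q_I$, there are two possibilities.

- If $\beta_I=1$, then $\chi_{r+1}\ge\chi_r+\alpha_r/2$. So $Q_I\subseteq A$, and all sets of later levels lie above $Q_I$.
- If $\beta_I=0$, the final curve and all sets of later levels lie at or below $\chi_r+\sum_{r'>r}\alpha_{r'}\le\chi_r+\alpha_r/7$. So $Q_I$ meets neither $A$ nor those sets.

Next, $|Q_I|\ge(\ell_r/2)\lfloor\alpha_r/4\rfloor\ge\ell_r^2/(32\sqrt m)$. Therefore
$$\Sigma\ge\sum_{r=0}^{m-1}\frac{\ell}{\ell_r}\cdot\frac{\ell_r}{\sqrt{32}\,m^{1/4}}=\frac{\ell\,m^{3/4}}{\sqrt{32}}.$$

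The derivatives of the tents are orthogonal Haar functions of amplitude $m^{-1/2}$. Hence $\int_0^\ell(\chi')^2\le\ell$, and so $\int_0^\ell|\chi'|\le\ell$. The region has at most $2\ell$ vertical boundary edges. After rounding $\chi$ to integers, it has at most $\ell+\int_0^\ell|\chi'|$ horizontal ones. Thus $|\partial A|\le4\ell$.

Since $\gamma|B|\le1$, inequality (11) gives $D\ge\kappa m^{3/2}\ge\kappa\ln^{3/2}(1/\gamma)$. ∎

### C. Delay Scaling with Known Joint Distribution

Informed cameras can spread each spatial mode of the load over several batches. The offsets in Lemma 3 do exactly this.

**Theorem 4.** *Under (A1) and (A2), if $N\ge\gamma^{-2}$, then*
$$\kappa\ln(1/\gamma)\le D_{\rm k}\le\begin{cases}C\ln^2(1/\gamma),&d=1,\\ C\ln(1/\gamma),&d\ge2.\end{cases}$$

*Proof.* The lower bound is Lemma 8.

For the upper bound, use the boxes of Section V-A, and take $m_z=\lceil\omega_z^{-1/2}\rceil$ in Lemma 3. By (7), $\max_zm_z\le C\ell\le C\mu^{-2}$, and
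$$\Upsilon\le1+\frac2{|B|}\sum_{z\ne0}\omega_z^{-1/2}\le1+C\ell^{1-d}\sum_{z\ne0}\frac1{|z|}.$$
This is at most $C$ for $d\ge2$, and at most $C\ln\ell$ for $d=1$. If $T\ge C\Upsilon\ln(1/\mu)$, a box is bad with probability at most $\mu^5$. Also $1/(N\mu^2)\le C$. Lemmas 2 and 1 complete the proof. ∎

Together, Theorems 2–4 locate the phase transition. For $N\ge\gamma^{-2}$, the ratio $D_{\rm u}/D_{\rm k}$ is $1/\gamma$ up to logarithmic factors on a ring. It is $\Theta(\sqrt{\ln(1/\gamma)})$ in the plane, and it is bounded for $d\ge3$.

## VI. Conclusions

For lattices of overlapping cameras with i.i.d. statistics and side information of hidden quality, we determined the order of the minimum mean delay, uniformly in the size of the network. Overlap between neighbors can do much of the work of feedback. In a large planar network it makes the delay polylogarithmic in $1/\gamma$. From dimension three on, even complete causal knowledge of the statistics improves the delay by only a constant factor.

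Several questions are left open. We have not determined the leading constants, or the exact power of the logarithm for informed cameras on a ring. The converse uses (A2), so it does not cover sources in which only the correlation among the cameras is hidden, although Algorithm 1 still applies to them. Finally, the algorithm uses random binning and long blocks, and we make no claim that it is computationally efficient.

## Appendix: Proof of Theorem 1

The states are finitely many distinct distributions. The pilots therefore identify all states of a frame with probability tending to one. Only finitely many state configurations affect a frame, so it suffices to fix one of them and one step $k$.

Write $\tau^*=\tau^k$. For $\tau\ge\tau^*$ coordinatewise, put
$$H_\tau=H(\mathbf X_{\mathcal P(\tau^*)}|\mathbf X_{\mathcal P(\tau)},\mathbf Y).$$
Call a candidate $\mathbf x$ for $\mathbf X_{\mathcal P(\tau^*)}$ *admissible* if
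$$P(\mathbf x\mid\mathbf x_{\mathcal P(\tau)},\mathbf Y)\ge2^{-H_\tau-n^{2/3}}\qquad\text{for every }\tau\ge\tau^*.$$
Each of these conditional log-probabilities, evaluated at the true data, has variance $O(n)$. By Chebyshev's inequality, the true data are admissible with probability tending to one.

The bin indices labeled by $\mathcal P(\tau^*)$ depend only on $\mathbf X_{\mathcal P(\tau^*)}$. The decoder looks for the unique admissible candidate that matches all of them.

For a wrong candidate, take the longest initial run of correct batches at each camera. These runs form a set $\mathcal P(\tau)$ with $\tau\ge\tau^*$ and $\tau\ne\tau^*$. At most $2^{H_\tau+n^{2/3}}$ admissible candidates give the same $\tau$. For each of them, every index labeled by $\mathcal P(\tau^*)\setminus\mathcal P(\tau)$ is computed from an input different from the true one. These indices match independently, each with probability $2^{-\lfloor nTR_i(v)\rfloor}$.

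By the chain rule and (2),
$$H_\tau-nT\sum_{(v,i)\in\mathcal P(\tau^*)\setminus\mathcal P(\tau)}R_i(v)=nT\big(\mathcal H_k(\tau)-\mathcal H_k(\tau^*)\big).$$
The difference in parentheses does not depend on $n$. It is strictly negative, because $\tau$ has a larger coordinate sum than $\tau^*$ and so is not a maximizer. The expected number of wrong admissible matches thus tends to zero for each $\tau$. A union bound over the finitely many $\tau$ and $k$ completes the proof. ∎
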